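# UNIVERSAL GENERATORS THAT ARE EXACT FOR EVERY DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal generator for a class of densities may sample from the wrong distribution when its input lies outside the class. We show that this can be avoided if the area below the density is known. We construct generators that are exact for every density and need a uniformly bounded expected number of density evaluations on large classes. For univariate $T_c$-concave densities with given mode and $c=-r/(r+1)$, $r\ge1$, this number is $O(\log(1+r))$, and $r$ need not be known. For log-concave densities on $\mathbb R^d$ that are at least a fixed $a\in(0,1)$ on the unit cube, such a generator exists if and only if $d\le3$. For Hölder balls of smoothness $s$ and radius greater than one on the cube, it exists if and only if $s>d/2$. Only density evaluations are counted as cost.

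*Key words and phrases.* Non-uniform random variates, universal method, ratio-of-uniforms method, stratified sampling, log-concave distributions, $T$-concave distributions, lower bounds.

## 1. Introduction

Universal generators turn an assumption on the shape of a density $f$ into a hat function. The hat is either built from a table of values (Gilks and Wild 1992; Hörmann 1995) or taken from an inequality valid for a whole class (Devroye 1984). The following result is of the second kind. A density is *$T_c$-concave*, $c<0$, if $f^c$ is convex, where $0^c=\infty$. Log-concave densities are $T_c$-concave for all $c<0$.

**Theorem 1** (Leydold 2003, Theorem 7)**.** *Let $f$ be a univariate $T_c$-concave density with $c=-r/(r+1)$, $r>0$, and mode $\mu$. The numbers $r$, $\mu$, $f(\mu)$ and $\int f$ determine an envelope for the generalized ratio-of-uniforms region with rejection constant*
$$2\,\frac{r+1}{r}\,H_r,\qquad H_r=\int_0^1\frac{1-z^r}{1-z}\,dz .$$

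This constant grows like $2\log r$. More recently, Devroye (2026) used the mode and the area to obtain a loop-free generator for univariate log-concave densities. Chewi et al. (2022) studied the number of evaluations needed to build hats for discrete distributions under shape constraints.

These methods rely on the shape assumption for their correctness, and no finite number of evaluations can verify it. If $f$ has an unnoticed second peak, or if $r$ was chosen too small, rejection from the hat $h$ samples from a density proportional to $\min(f,h)$. The Metropolis correction of Gilks, Best, and Tan (1995) tolerates a wrong hat, but it produces a Markov chain instead of exact variates.

We call a generator *safe* if it is exact for every density of known area. The question of this paper is whether a safe generator can still be uniformly fast on the classes for which universal generators were designed.

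We first show that nested stratified sampling rules can be turned into exact generators (Theorem 3). This makes any construction of envelopes and squeezes safe (Theorem 4). If about $n$ evaluations give a valid envelope and squeeze with volume $\varepsilon$ between them, the safe generator needs more than $6n$ evaluations with probability at most $\varepsilon/(4\sqrt n)$. In one dimension we recover the order $\log r$ of Theorem 1 with a single safe generator that is not told $r$ (Theorem 6). For three multivariate families we determine exactly when safety and uniform speed are compatible, including the critical cases (Theorem 2).

Several ideas are borrowed. That a known total mass can replace a bound goes back to the extra head schemes of Liggett (2002) and Holroyd and Peres (2005, Proposition 6), which balance deficits against excesses along a sequence of trials. The bare existence of a safe generator is close to that work, and we do not claim it as new. With independent trials those schemes have infinite mean stopping time; our subject is bounded mean cost. Łatuszyński et al. (2011) used reverse time martingales to simulate events of unknown probability. Quadrature with one random point per cell is due to Haber (1966). The gain of a factor $n^{-1/2}$ by randomization, and lower bounds from bumps with random signs, are classical in numerical integration (Bakhvalov 1959; Novak 1992).

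## 2. Safe generators and the ratio-of-uniforms method

**2.1. Generators.** Since the area is known, we divide by it. Thus a *density* is a Borel function $f\colon\mathbb R^d\to[0,\infty)$ with $\int f=1$.

A *generator* evaluates $f$ at successive points and may stop and return a point $X$. Each of its decisions is a measurable function of a random seed and of the values seen so far. Let $N$ be the number of evaluations, with $N=\infty$ if it does not stop. The generator is *safe* if, for every density $f$, it stops almost surely and $X$ has density $f$. It is *uniformly fast* on a class $\mathcal F$ if $\sup_{f\in\mathcal F}\mathrm E_fN<\infty$.

Other operations are not counted. This applies in particular to computing the volume of an explicitly given set and to drawing a uniform point from it.

**2.2. Two regions.** Write $|\cdot|$ for volume in the half space $\mathbb H=\mathbb R^d\times(0,\infty)$, and let
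$$\mathcal G=\{(x,y)\in\mathbb H: y\le f(x)\},\qquad \mathcal A=\{(v,u)\in\mathbb H: u^{d+1}\le(d+1)f(v/u)\}.$$
The first component of a uniform point in $\mathcal G$ has density $f$. The set $\mathcal A$ is the ratio-of-uniforms region (Kinderman and Monahan 1977; Wakefield, Gelfand, and Smith 1991). The map
$$\Phi(v,u)=\bigl(v/u,\;u^{d+1}/(d+1)\bigr)\tag{1}$$
is a bijection of $\mathbb H$ with Jacobian 1 that takes $\mathcal A$ onto $\mathcal G$. Both regions have volume 1, and a membership test costs one evaluation.

If $f$ is $T_c$-concave with $c=-1/(d+1)$, then $\mathcal A$ is convex, because it is a sublevel set of the convex function $u\,f(v/u)^c$. For $d=1$ this was shown by Leydold (2000).

**2.3. Three families of classes.** Fix $0<a<1$, $s>0$ and $L>1$.

- $\mathcal K(d,a)$ consists of the $T_c$-concave densities on $\mathbb R^d$, $c=-1/(d+1)$, with $f\ge a$ on $[0,1]^d$. Its log-concave members form $\mathcal L(d,a)$.
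- $\mathcal H(d,s,L)$ consists of the densities supported on $[0,1]^d$ whose derivatives of order at most $\ell=\lceil s\rceil-1$ are bounded there by $L$, and whose derivatives of order $\ell$ are Hölder continuous there with exponent $s-\ell$ and constant $L$.
- $\mathcal M(d)$ consists of the densities supported on $[0,1]^d$ that are at most 2 and nonincreasing there in each coordinate.

The bound $f\ge a$ fixes location and scale. An isotropic log-concave density is at least $2^{-8d}$ on the ball of radius $1/9$ about the origin (Lovász and Vempala 2007, Theorem 5.14). So knowledge of mean and covariance allows us to move any log-concave density into $\mathcal L(d,a)$, with $a$ depending only on $d$.

Ordinary rejection is uniformly fast on each of these classes in every fixed dimension. For safe generators we shall prove the following.

**Theorem 2.** *A safe generator that is uniformly fast on the class exists*

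1. *for $\mathcal K(d,a)$, and likewise for $\mathcal L(d,a)$, if and only if $d\le3$;*
2. *for $\mathcal H(d,s,L)$ if and only if $s>d/2$;*
3. *for $\mathcal M(d)$ if and only if $d=1$.*

## 3. A generator from stratified sampling

A *cell* is a Borel subset of $\mathbb H$ of finite positive volume. A *plan* is a sequence $\mathcal P_0=\emptyset,\mathcal P_1,\mathcal P_2,\dots$ of families of disjoint cells, in which each step either *adds* a new cell or *splits* one cell into two. The plan may depend on $f$, but not on the seed.

A *configuration* $z$ of level $n$ consists of one point $z_C$ in each cell $C\in\mathcal P_n$. Let $P_n$ be the law under which these points are independent and uniform in their cells. With $\chi$ the indicator of $\mathcal G$, put
$$\Delta(z)=\sum_{C\in\mathcal P_n}|C|\,\chi(z_C)-1 .$$
This is the error of the stratified estimate of $|\mathcal G|$. Its negative part $\Delta^-$ is the *deficit* and its positive part $\Delta^+$ the *excess*. The empty configuration has deficit 1.

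A configuration of level $n-1$ leaves exactly one cell of $\mathcal P_n$ without a point. We *extend* it by drawing a uniform point in that cell. In the other direction, a configuration $z$ of level $n$ has *parents* $z^i$ of level $n-1$ with weights $p_i$:

- If step $n$ adds $C$, the only parent $z^1$ arises by deleting $z_C$. We put $p_1=1$ and $b(z)=|C|\chi(z_C)$.
- If step $n$ splits $C$ into $C_1$ and $C_2$, the parent $z^i$ keeps $z_{C_i}$ as its point in $C$. We put $p_i=|C_i|/|C|$ and $b(z)=0$.

A uniform point in $C$ falls into $C_i$ with probability $p_i$ and is then uniform there. Hence in both cases we have:

(∗) *If $x$ has law $P_{n-1}$ and $z$ is its extension, then $z$ has law $P_n$, and given $z$ we have $x=z^i$ with probability $p_i$.*

Define
$$\alpha(z)=\sum_ip_i\,\Delta^-(z^i),\qquad \beta(z)=b(z)+\sum_ip_i\,\Delta^+(z^i).$$
Since $\Delta(z)=b(z)+\sum_ip_i\Delta(z^i)=\beta(z)-\alpha(z)$, we find
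$$\Delta^-=\alpha-\min(\alpha,\beta),\qquad \Delta^+=\beta-\min(\alpha,\beta).\tag{2}$$
Thus each step cancels the amount $\min(\alpha,\beta)$ of deficit against excess. The algorithm follows the deficit until it is cancelled. It then traces the cancelling excess back to a point of $\mathcal G$.

**Algorithm BALANCE**

**Require:** density $f$, a plan.

```
/* Forward phase */
n ← 0,  z ← empty configuration.
repeat
    n ← n + 1.
    Extend z to level n and evaluate χ at the new point.
    Generate U uniformly on (0,1).
until U α(z) ≤ β(z).
/* Backward phase */
loop
    Generate V uniformly on (0, β(z)).
    if V ≤ b(z) then return the point of z in the cell added at step n.
    if V ≤ b(z) + p₁ Δ⁺(z¹) then z ← z¹ else z ← z².
    n ← n − 1.
```

The backward phase needs no new evaluations. It moves only to parents with positive excess. So $\beta$ stays positive, and a point is returned before level 0 is reached. Let $M$ be the level at which the forward phase ends.

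**Theorem 3.** *For every density and every plan,*
$$\mathrm P(M>n)=\int\Delta^-\,dP_n .\tag{3}$$
*If the right hand side tends to 0, then the returned point is uniformly distributed in $\mathcal G$.*

*Proof.* We claim that on the event $M>n$ the forward configuration of level $n$ has the defective law $\Delta^-P_n$. This is clear for $n=0$. If it holds for $n-1$, then by (∗) the extension has law $\alpha P_n$. The forward phase ends with conditional probability $\min(1,\beta/\alpha)$. So the configuration has law $\min(\alpha,\beta)P_n$ on the event $M=n$. By (2) it has law $\Delta^-P_n$ on the event $M>n$. This proves the claim and (3).

Now fix $m$. For $1\le n\le m$, let $\nu_n$ be the defective law of the backward configuration of level $n$, on the event that $M\le m$ and the backward phase visits level $n$. We show by downward induction that
$$\nu_n\le\beta P_n .\tag{4}$$
For $n=m$ we have $\nu_m=\min(\alpha,\beta)P_m$. Suppose that (4) holds for some $n\ge2$. The integral of a function $w\ge0$ against the law passed down to level $n-1$ is at most
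$$\int\sum_ip_i\,\Delta^+(z^i)\,w(z^i)\,P_n(dz)=\int\Delta^+w\,dP_{n-1},$$
where we used (∗). The only other contribution to $\nu_{n-1}$ comes from the event $M=n-1$. Therefore
$$\nu_{n-1}\le\bigl(\Delta^++\min(\alpha,\beta)\bigr)P_{n-1}=\beta P_{n-1}.$$

If step $n$ adds the cell $C$, then by (4) the configurations from which a point is returned at level $n$ have law at most $bP_n$. So the point returned there has law at most Lebesgue measure on $\mathcal G\cap C$. The added cells are disjoint. Summing over them and letting $m\to\infty$, we see that the law of the output is at most Lebesgue measure on $\mathcal G$. If $M<\infty$ almost surely, both measures have mass 1 and hence are equal. □

**3.1. Envelopes and squeezes that may be wrong.** A *bracketing scheme* is a deterministic procedure that, for each $k\ge1$ and each $f$, makes at most $8^k$ evaluations and returns Borel sets $\mathcal S_k\subseteq\mathcal R_k\subset\mathbb H$ of finite volume. They are meant as squeeze and envelope for $\mathcal G$, but no inclusion involving $\mathcal G$ is required.

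**Theorem 4.** *For every bracketing scheme there is a safe generator such that, for every density and every $k\ge1$,*
$$\mathrm P(N>6\cdot8^k)\le\delta_k:=|\mathcal S_k\setminus\mathcal G|+|\mathcal G\setminus\mathcal R_k|+\frac{|\mathcal R_k\setminus\mathcal S_k|}{4\cdot8^{k/2}} .\tag{5}$$
*In particular,*
$$\mathrm EN\le48+42\sum_{k\ge1}8^k\delta_k .\tag{6}$$

*Proof.* We run BALANCE with a plan built in stages, and return the first component of its output. Stage $k$ is computed only if the forward phase outlasts stage $k-1$. Null sets are ignored. Put $\mathcal B_k=[-k,k]^d\times(0,k]$ and $\mathcal D_k=\mathcal R_k\setminus\mathcal S_k$. Stage $k$ consists of the following operations, carried out by single steps.

1. Add the part of $\mathcal R_k\cup\mathcal B_k$ not yet covered, if there is one, as a new cell.
2. Cut every cell into its parts in $\mathcal S_k$, in $\mathcal D_k$, and outside $\mathcal R_k$.
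3. Cut every cell into two parts of equal volume.
4. Cut every cell $C\subseteq\mathcal D_k$ into $\lceil8^k|C|/|\mathcal D_k|\rceil$ parts of equal volume.

The cuts in 3 and 4 can be made by horizontal hyperplanes.

The number $m_k$ of cells after stage $k$ satisfies $m_0=0$ and $m_k\le6(m_{k-1}+1)+8^k$. By induction $m_k\le4\cdot8^k-2$. On the event $M\le m_k$ we have $N\le m_k+\sum_{j\le k}8^j\le6\cdot8^k$. Thus by (3)
$$\mathrm P(N>6\cdot8^k)\le e_k:=\int\Delta^-\,dP_{m_k}.$$

For a union $\mathcal U$ of cells of level $m_k$, put $Q(\mathcal U)=\sum_{C\subseteq\mathcal U}|C|\chi(z_C)$. Under $P_{m_k}$ it has mean $|\mathcal G\cap\mathcal U|$ and variance at most $\frac14\sum_{C\subseteq\mathcal U}|C|^2$.

To prove safety, let $\mathcal U_j$ be the set covered after stage $j$. By operation 3, the cells inside $\mathcal U_j$ have volume at most $2^{j-k}|\mathcal U_j|$ after stage $k\ge j$. So the variance of $Q(\mathcal U_j)$ tends to 0 as $k\to\infty$. Since $\Delta^-\le(1-Q(\mathcal U_j))^+$, we get
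$$\limsup_{k\to\infty}e_k\le|\mathcal G\setminus\mathcal U_j|\le|\mathcal G\setminus\mathcal B_j|\qquad\text{for all }j.$$
Hence $e_k\to0$. The quantity (3) is nonincreasing in $n$, so Theorem 3 applies to every density.

To prove (5), note that $1\le|\mathcal S_k|+|\mathcal G\cap\mathcal D_k|+|\mathcal G\setminus\mathcal R_k|$. Therefore
$$\Delta^-\le\bigl(|\mathcal S_k|-Q(\mathcal S_k)\bigr)+|\mathcal G\setminus\mathcal R_k|+\bigl(|\mathcal G\cap\mathcal D_k|-Q(\mathcal D_k)\bigr)^+ .$$
The first term is nonnegative and has mean $|\mathcal S_k\setminus\mathcal G|$. The last term is the positive part of a centered variable, so its mean is at most half the standard deviation of $Q(\mathcal D_k)$. By operation 4 the variance is at most $\frac14|\mathcal D_k|^28^{-k}$. This gives $e_k\le\delta_k$. Inequality (6) follows from $\mathrm EN=\sum_{n\ge0}\mathrm P(N>n)$. □

*Remark.* The factor $8^{-k/2}$ in (5) is essential below. Without it our bounds for unimodal densities, and for $\mathcal K(d,a)$ with $d=2,3$, would give divergent series in (6).

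## 4. Unimodal and $T_c$-concave distributions

In this section $d=1$, and the generator is given a point $\mu$ that is believed to be the mode. It is safe whether or not this is true. We call $f$ *unimodal with mode $\mu$* if it is nondecreasing on $(-\infty,\mu]$ and nonincreasing on $[\mu,\infty)$.

**Theorem 5.** *There are a safe generator and an absolute constant $C$ such that, for every unimodal density $f$ with mode $\mu$,*
$$\mathrm EN\le C\Bigl(1+\int f(x)\log\bigl(1+f(\mu)|x-\mu|\bigr)\,dx\Bigr).$$

*Proof.* We describe a bracketing scheme. If $f(\mu)=0$, it returns empty sets. Otherwise an affine change of variable gives $\mu=0$ and $f(0)=1$.

Let $m=8^{k-1}$. For $0\le j<m$ divide $I_j=[2^j-1,2^{j+1}-1]$ and $-I_j$ each into
$$n_j=\Bigl\lceil\frac{m}{(j+1)H_m}\Bigr\rceil$$
equal intervals, where $H_m=1+\frac12+\dots+\frac1m$. Since $\sum_jn_j\le2m$, there are at most $4m+1\le8^k$ endpoints, including 0. Evaluate $f$ at these points. Over each interval, let $\mathcal S_k$ be the rectangle whose height is the smaller endpoint value, and $\mathcal R_k$ the one whose height is the larger.

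Now let $f$ be unimodal with mode 0. Let $X$ have density $f$, and put $J=\lfloor\log_2(1+|X|)\rfloor$ and $\pi_j=\mathrm P(J=j)$. Then $|\mathcal S_k\setminus\mathcal G|=0$ and $|\mathcal G\setminus\mathcal R_k|\le\mathrm P(J\ge m)$.

The differences of the heights telescope over $I_j$ and over $-I_j$. So the part of $\mathcal R_k\setminus\mathcal S_k$ above these two intervals has area at most
$$\frac{2^j}{n_j}\bigl(f(2^j-1)+f(1-2^j)\bigr).$$
This equals $2/n_0$ for $j=0$. By monotonicity it is at most $2\pi_{j-1}/n_j$ for $j\ge1$. Summation gives $|\mathcal R_k\setminus\mathcal S_k|\le2H_m(3+\mathrm EJ)/m$. Thus, with an absolute constant $C'$,
$$\delta_k\le\mathrm P(J\ge8^{k-1})+C'(1+\mathrm EJ)\,k\,8^{-3k/2}.$$
Since $\sum_k8^k\,\mathrm P(J\ge8^{k-1})\le\frac{64}{7}\mathrm EJ$, the result follows from (6). □

For $T_c$-concave densities we first shorten the tails by a transformation that does not depend on $c$ and preserves unimodality.

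**Theorem 6.** *There are a safe generator, not depending on $r$, and an absolute constant $C$ such that*
$$\mathrm EN\le C\log(1+r)$$
*for every $r\ge1$ and every $T_c$-concave density with $c=-r/(r+1)$ and mode $\mu$.*

*Proof.* If $f(\mu)=0$, use the generator of Theorem 5. Otherwise assume again that $\mu=0$ and $f(0)=1$. Let
$$w(x)=\max\Bigl(1,\frac{|x|+2}{4}\Bigr),\qquad\tau(x)=\int_0^x\frac{dy}{w(y)} .$$
Then $\tau$ is a diffeomorphism of $\mathbb R$. If $X$ has density $f$, then $Y=\tau(X)$ has the density $g$ given by $g(\tau(x))=w(x)f(x)$, and $g(0)=1$. We generate $Y$ by Theorem 5 and return $\tau^{-1}(Y)$. This generator is safe.

Suppose that $f$ is as in the statement. Then $\varphi=1/f=(f^c)^{1/|c|}$ is convex and $\varphi(0)=1$. Moreover $\varphi(x)\ge|x|$, since $f$ is unimodal with area 1. For $2\le x<x'$ with $\varphi(x)<\infty$ we find
$$\varphi(x')\ge\varphi(x)+(x'-x)\frac{\varphi(x)-1}{x}\ge\varphi(x)+(x'-x)\frac{\varphi(x)}{x+2}=\varphi(x)\,\frac{x'+2}{x+2}.$$
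The second inequality holds because $2\varphi(x)\ge x+2$. Hence $wf$ is nonincreasing on $[2,\infty)$, and on $[0,2]$ it equals $f$. The negative axis is treated in the same way. So $g$ is unimodal with mode 0.

Next, $f(\pm4)^c\ge4^{|c|}\ge2$. By convexity $f(x)^c\ge1+|x|/4$ for $|x|\ge4$, that is, $f(x)\le(1+|x|/4)^{-1-1/r}$. Consequently
$$\mathrm E\log(1+|X|/4)\le\log2+2\int_0^\infty\frac{\log(1+x/4)}{(1+x/4)^{1+1/r}}\,dx=\log2+8r^2 .$$
As $|\tau(x)|\le4\log(1+|x|)$, we obtain $\mathrm E|Y|\le9+32r^2$. Jensen's inequality gives $\mathrm E\log(1+|Y|)\le\log(10+32r^2)$, and Theorem 5 completes the proof. □

*Remark.* The case $r=1$ contains all log-concave densities. The order in $r$ is that of Theorem 1, but our constant is much larger. We do not claim that this order is optimal.

## 5. Multivariate distributions

For $\mathcal K(d,a)$ we work with the convex region $\mathcal A$. Then neither the tails of $f$ nor its jumps at the boundary of the support need separate treatment. The exponent $2/d$ in the next lemma is the usual one for approximating a convex body in $\mathbb R^{d+1}$ by polytopes (Dudley 1974). We give a construction that uses only membership tests. In this section $C$ denotes constants that depend only on the parameters of the class.

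**Lemma 7.** *There is a bracketing scheme such that, for all $f\in\mathcal K(d,a)$ and all $k\ge k_0(d,a)$,*
$$\mathcal S_k\subseteq\mathcal G\subseteq\mathcal R_k\qquad\text{and}\qquad|\mathcal R_k\setminus\mathcal S_k|\le C\,(k\,8^{-k})^{2/d}.$$

*Proof.* By (1) it suffices to construct such sets for $\mathcal A$. Let $f\in\mathcal K(d,a)$. Then $\mathcal A$ contains the pyramid
$$\{(v,u)\in\mathbb H:\ u^{d+1}\le(d+1)a,\ v\in[0,u]^d\},$$
and hence a fixed ball with center $z_0$ and radius $\rho_0$. For $z\in\mathcal A$, consider the cone with apex $z$ over the central section of this ball orthogonal to $z-z_0$. It lies in $\mathcal A$ and so has volume at most 1. Therefore $\|z-z_0\|\le\rho_1$ for a constant $\rho_1$. This is the triangle argument of Leydold (2003) in dimension $d+1$.

The gauge $\gamma(y)=\inf\{t>0:z_0+y/t\in\mathcal A\}$ is convex, has Lipschitz constant $1/\rho_0$, and satisfies $\|y\|/\rho_1\le\gamma(y)\le\|y\|/\rho_0$.

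Let $h=1/q$ for a positive integer $q$. On each facet $F$ of $[-1,1]^{d+1}$ take the grid of mesh $h$, continued for $d$ layers beyond $F$ in its hyperplane. Bisection determines $\gamma$ at a grid point up to an error $h^2$ with at most $C\log(2q)$ membership tests. The total is at most $Cq^d\log(2q)$.

Let $e_1,\dots,e_d$ be the coordinate directions of $F$. For a grid cube $z+[0,h]^d$ in $F$ put
$$\omega(z)=\sum_{i=1}^d\bigl(\gamma(z+dh\,e_i)-2\gamma(z)+\gamma(z-dh\,e_i)\bigr).$$
Let $I\gamma$ be the multilinear interpolant of $\gamma$ at the vertices of the cube. We claim that on the cube
$$I\gamma-\omega(z)\le\gamma\le I\gamma .\tag{7}$$
The right inequality is Jensen's. For the left one, subtract from $\gamma$ a supporting affine function at $z$. This changes neither $\omega(z)$ nor $I\gamma-\gamma$, and leaves a nonnegative convex function that vanishes at $z$. Its values at the points $z\pm dh\,e_i$ add up to $\omega(z)$, and the convex hull of these points contains the cube. So both this function and its interpolant lie between 0 and $\omega(z)$ on the cube. This proves (7).

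Along a grid line in direction $e_i$, the sum of the $i$th terms of $\omega$ telescopes to at most $2d$ first differences. Each has size at most $dh/\rho_0$. There are $(2/h)^{d-1}$ such lines in each direction. Hence
$$h^d\sum_z\omega(z)\le Ch^2 .\tag{8}$$

Let $\tilde I$ and $\tilde\omega$ be computed like $I\gamma$ and $\omega$, but from the approximate values. Their errors are at most $h^2$ and $4dh^2$, respectively. On each grid cube put
$$\gamma_+=\max\bigl(\rho_1^{-1},\ \tilde I+h^2\bigr),\qquad\gamma_-=\max\bigl(\rho_1^{-1},\ \tilde I-h^2-(\tilde\omega+4dh^2)^+\bigr).$$
By (7) and (8), $\gamma_-\le\gamma\le\gamma_+$ and $\int_F(\gamma_+-\gamma_-)\le Ch^2$.

The squeeze consists of the points $z_0+ty\in\mathbb H$ with $y$ on a facet and $0\le t<1/\gamma_+(y)$. The envelope consists of those with $0\le t\le1/\gamma_-(y)$. These sets enclose $\mathcal A$, and the volume between them is at most
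$$\sum_F\int_F\frac{\gamma_-^{-d-1}-\gamma_+^{-d-1}}{d+1}\le\rho_1^{d+2}\sum_F\int_F(\gamma_+-\gamma_-)\le Ch^2 .$$

Choose $q$ as large as the budget $8^k$ allows, and return empty sets if even $q=1$ is too expensive. For large $k$ we have $q^d\ge8^k/(Ck)$, which gives the stated bound. For an arbitrary density the same procedure still yields $\rho_1^{-1}\le\gamma_-\le\gamma_+$, and thus nested sets of finite volume. □

**Theorem 8.** *There are safe generators such that, for all $n\ge2$,*
$$\sup_{f\in\mathcal K(d,a)}\mathrm P_f(N>n)\le C\,n^{-1/2-2/d}(\log n)^{2/d}$$
*and*
$$\sup_{f\in\mathcal H(d,s,L)}\mathrm P_f(N>n)\le C\,n^{-1/2-s/d},$$
*respectively. The first is uniformly fast if $d\le3$, and the second if $s>d/2$.*

*Proof.* The first bound follows from Lemma 7 and (5), with the largest $k$ such that $6\cdot8^k\le n$. Small $n$ are absorbed in the constant.

For $f\in\mathcal H(d,s,L)$ and large $k$, interpolate $f$ by piecewise tensor product polynomials of degree $\lceil s\rceil$ on a regular grid of at most $8^k$ points. By Taylor's theorem the interpolant $p$ satisfies $|f-p|\le\eta=C\,8^{-ks/d}$ on the cube. Take the regions below $(p-\eta)^+$ and $(p+\eta)^+$ over the cube as $\mathcal S_k$ and $\mathcal R_k$, and apply (5).

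The two bounds are summable in $n$ under the stated conditions. □

## 6. Lower bounds

A safe generator has to allow for mass that it has not seen. This limits its behavior on functions whose area is less than 1.

**Lemma 9.** *Run a safe generator on a function $g\ge0$ with $\int g=1-\delta$, where $\delta>0$. Then $\mathrm P_g(N>n)\ge\delta$ for every $n$.*

*Proof.* Take $m$ disjoint cubes in $[0,1]^d$. On the event $N\le n$, the evaluation points and the output meet at most $n+1$ of them. So for one cube $B$, the probability that $N\le n$ and $B$ is met is at most $(n+1)/m$.

The function $f=g+\delta\,1_B/|B|$ is a density. With the same seed, the runs on $f$ and on $g$ agree as long as no point of $B$ is evaluated. Hence
$$\mathrm P_g(N\le n)-\frac{n+1}{m}\le\mathrm P_f(X\notin B)\le1-\delta .$$
Now let $m\to\infty$. □

*Remark.* It follows that the area must be known exactly. No generator can sample from $g/\int g$ for all $g$ with $1-\delta\le\int g\le1$.

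Let $\psi\ge0$ be a nonzero smooth function with compact support in $(0,1)^d$. A dyadic subcube $Q$ of $[0,1)^d$ has *order* $j$ if its side is $2^{-j}$. With $x_Q$ its lower corner, put
$$\psi_Q(x)=2^{-js}\,\psi\bigl(2^j(x-x_Q)\bigr).$$
We call a class *$s$-rich* if there are such a $\psi$ and a density $f_0$, with $f_0\ge\sup\psi$ on the unit cube, for which the following holds: every finite sum $f_0+\sum\pm\psi_Q$ over disjoint dyadic cubes that has area 1 belongs to the class.

**Theorem 10.** *Let $\mathcal F$ be $s$-rich. There is a constant $\kappa>0$ such that every safe generator satisfies*
$$\sup_{f\in\mathcal F}\mathrm P_f(N>n)\ge\kappa\,n^{-1/2-s/d}(\log n)^{-1/2}\qquad(n\ge2).\tag{9}$$
*If $s\le d/2$, no safe generator is uniformly fast on $\mathcal F$.*

For $s=d/2$ the second assertion does not follow from (9). We therefore construct a random density that is difficult at many scales at once.

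*Proof.* Let $j_0$ be large, depending only on $d$, $s$ and $\psi$. Take finitely many orders $j\ge j_0$ and integers $k_j$ with
$$k_j\ge j^2,\qquad\sum_j2k_j\,2^{-jd}\le\tfrac12 .\tag{10}$$
Treat these orders from coarse to fine. A cube of order $j$ is *free* if it is not contained in a marked cube of lower order. The number $K_j$ of free cubes is not random, and $K_j\ge2^{jd-1}+2k_j$ by (10). Mark $2k_j$ free cubes, chosen uniformly at random. Give a uniformly chosen half of them the sign $+$ and the others the sign $-$.

The function $f_0+\sum\pm\psi_Q$, summed over all marked cubes, is a random member of $\mathcal F$. Let $\mathbf P$ be the joint law of this construction and the seed. We claim that for each order $j$ used,
$$\mathbf P(N>n_j)\ge\kappa'\,2^{-j(d+s)}\sqrt{k_j/j},\qquad n_j=2^{jd-4},\tag{11}$$
where $\kappa'>0$ depends only on $d$, $s$ and $\psi$.

*A second law.* Fix $j$ and write $k,K,n$ for $k_j,K_j,n_j$. Then $n\le K/8$. Put
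$$t=\lfloor\sqrt{k/j}\rfloor,\qquad\theta=2^{-j(d+s)}\textstyle\int\psi .$$
We have $1\le t\le k/2$. Define $\mathbf P'$ like $\mathbf P$, except that $k-t$ marked cubes of order $j$ get the sign $+$ and $k+t$ get the sign $-$. Under $\mathbf P'$ the function is nonnegative and has area $1-2t\theta$. By Lemma 9,
$$\mathbf P'(N>n)\ge2t\theta .\tag{12}$$

*The cubes that are inspected.* Say that a free cube of order $j$ is *opened* when one of the first $n$ evaluation points falls into it. If fewer than $n$ cubes are opened, open further free cubes in a fixed order until there are exactly $n$. The *content* of a cube is the pattern of marks and signs of order at least $j$ in it. The event $N>n$ is determined by the seed, the marks and signs of lower order, and the contents of the opened cubes. Let $u$ and $v$ be the numbers of opened cubes that are themselves marked $+$ and $-$, respectively.

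Given the seed and the lower orders, the contents of the $K$ free cubes are exchangeable, since permuting these cubes by translations preserves the law of the construction. Each cube to be opened is selected using only the contents of earlier ones. So the opened contents are distributed like a sample without replacement. Under $\mathbf P'$, therefore, $u$ and $v$ are hypergeometric with means $(k-t)n/K$ and $(k+t)n/K$. These means are at most $k/4$ and differ by at most $t$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding 1963, Theorem 4). So Bernstein's inequality applies. For $x\le k/4$, each of $u$ and $v$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/k}$.

Take $x=\lambda\sqrt{kj}$ with $\lambda^2=d+s$. If $j_0$ is large, then $x\le k/4$ by (10), and $4e^{-\lambda^2j}\le\theta$. Thus the event
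$$G=\{u\le k/2,\ v\le k/2,\ v-u\le t+2x\}$$
has $\mathbf P'(G)\ge1-\theta$. Together with (12) this gives
$$\mathbf P'(\{N>n\}\cap G)\ge t\theta .\tag{13}$$

*Change of measure.* Now condition instead on the seed, the positions of all marked cubes, and all signs of order other than $j$. These data have the same law under $\mathbf P$ and $\mathbf P'$. Given them, the opening procedure reveals signs of order $j$ one after another. Write $(m)_i=m(m-1)\cdots(m-i+1)$. A particular complete history with $u$ signs $+$ and $v$ signs $-$ has probability $(k)_u(k)_v/(2k)_{u+v}$ under $\mathbf P$. Under $\mathbf P'$ it has probability $(k-t)_u(k+t)_v/(2k)_{u+v}$. On $G$ the ratio of the second to the first is
$$\prod_{i=0}^{u-1}\Bigl(1-\frac t{k-i}\Bigr)\prod_{i=0}^{v-1}\Bigl(1+\frac t{k-i}\Bigr)\le\exp\Bigl(\frac{2t\,(v-u)^+}{k}\Bigr)\le e^{2+4\lambda}.$$
Here we paired factors with the same index, and used $t^2\le k$ and $tx\le\lambda k$. By (13), $\mathbf P(N>n)\ge e^{-2-4\lambda}t\theta$. Since $t\ge\frac12\sqrt{k/j}$, this proves (11).

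*Choice of the orders.* For (9) use a single order with $k_j=2^{jd-2}$, where $j\ge j_0$ is the least order with $n_j\ge n$.

For the second assertion use all orders $j_0\le j\le J$, with
$$k_j=\Bigl\lfloor\frac{2^{jd}}{j\log^2j}\Bigr\rfloor .$$
Since $\sum1/(j\log^2j)$ converges, (10) holds for all $J$ if $j_0$ is large. As $n_j-n_{j-1}\ge n_j/2$, inequality (11) yields, with a constant $\kappa''>0$,
$$\sup_{f\in\mathcal F}\mathrm E_fN\ \ge\ \frac12\sum_{j=j_0}^Jn_j\,\mathbf P(N>n_j)\ \ge\ \kappa''\sum_{j=j_0}^J\frac{2^{j(d/2-s)}}{j\log j}.$$
For $s\le d/2$ the last sum tends to infinity with $J$. □

*Proof of Theorem 2.* Theorem 8 gives the generators in parts 1 and 2. Theorem 5 with $\mu=0$ gives the one for $\mathcal M(1)$, since the integral there is at most $\log3$.

For the converse statements we verify richness and apply Theorem 10. In each case $f_0$ vanishes outside the unit cube, and $\psi$ is a sufficiently small multiple of a fixed bump.

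The class $\mathcal L(d,a)$, and hence $\mathcal K(d,a)$, is 2-rich. Take $f_0(x)=1+\eta\,(d/3-\|x\|^2)$, with $\eta>0$ so small that $f_0\ge(1+a)/2$ on the cube. Choose $\psi\le(1-a)/2$ with Hessian of operator norm at most $2\eta$. For $s=2$ the Hessian of every $\psi_Q$ obeys the same bound. So each sum $f_0+\sum\pm\psi_Q$ over disjoint cubes is concave and at least $a$ on the unit cube. It is therefore log-concave. This excludes $d\ge4$.

The class $\mathcal H(d,s,L)$ is $s$-rich, with $f_0=1$. The derivatives of $\psi_Q$ up to order $\ell$, and the Hölder constants of those of order $\ell$, are bounded by the corresponding quantities for $\psi$. All derivatives vanish on the boundary of $Q$. So summation over disjoint cubes at most doubles the Hölder constant. This excludes $s\le d/2$.

The class $\mathcal M(d)$ is 1-rich. Take $f_0(x)=\frac32-\frac1d\sum_ix_i$, and choose $\psi\le\frac12$ with all partial derivatives bounded by $1/d$ in absolute value. This excludes $d\ge2$. □

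*Remark.* By (9), both tail bounds of Theorem 8 are optimal up to powers of $\log n$, in every dimension. All log-concave densities used in the last proof have their mode at the origin. So the impossibility for $d\ge4$ persists when the mode is given.
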